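# Equal-Probability Partitions for Random Designs and the Covering Radius

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel regression estimators of convolution type need a partition of the design region into sets of nearly equal probability, each close to its own design point. We determine how small these sets can be for $n$ independent points with a positive continuous density on a convex polytope or a bounded connected $C^1$-domain in $\mathbf R^d$. The covering radius of the design is an obvious lower bound for the radius of a partition. For $d\ge3$ we show that, with probability tending to 1, this bound is attained exactly by sets of exactly equal probability. The $\infty$-Wasserstein distance between the empirical and the true distribution then equals the covering radius. This gives the constant in the matching theorem of Shor and Yukich and, for uniform points in a $C^2$-domain, a Gumbel limit law. For $d=2$, with a relative error $\varepsilon\le\frac12$ allowed in the probabilities, the smallest radius is in probability of order $n^{-1/2}[(\log n)^{1/2}+\{\log\min(n,1/\varepsilon)\}^{3/4}]$. It equals the covering radius with probability tending to 1 if $\log(1/\varepsilon)$ is at most a small multiple of $(\log n)^{2/3}$, and the exponent $2/3$ is sharp.

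*Keywords*: CONVOLUTION ESTIMATOR; COVERING RADIUS; MINIMAX MATCHING; RANDOM DESIGN; WASSERSTEIN DISTANCE

## 1. INTRODUCTION

Much of the theory of kernel regression is developed for regular fixed designs. In several dimensions a design is called regular if the region can be divided into small sets of nearly equal probability, one for each point. To carry such a theory over to random designs, one needs to know how nearly regular a random sample is.

Herrmann *et al.* (1995) met this question in their work on bivariate bandwidth selection. For a random design $X_1,\dots,X_n$ with density $f$ they assumed a partition $A_1,\dots,A_n$ with two properties. The area of $A_i$ is $\{nf(X_i)\}^{-1}+o_p(n^{-1})$, and $A_i\cup\{X_i\}$ has diameter $O_p(n^{-1/2})$, both uniformly in $i$. The first property controls the variance of their estimator and the second controls its discretization bias. For independent points the second cannot hold, because the sample leaves holes with radius of order $(\log n/n)^{1/2}$. The problem is therefore to find how much the first property costs beyond what the holes already force.

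With exactly equal probabilities this is the minimax matching problem. For uniform points in a cube the smallest radius is of order $(\log n)^{3/4}n^{-1/2}$ if $d=2$ (Leighton and Shor, 1989) and of order $(\log n/n)^{1/d}$ if $d\ge3$ (Shor and Yukich, 1991). García Trillos and Slepčev (2015) extended the upper bounds to Lipschitz domains and to densities bounded above and below, and their bounds are widely used in the analysis of graph-based smoothing and clustering. These results leave the constants undetermined. In the plane, Cheng *et al.* (2026a, b) have studied the leading term through variational problems driven by white noise. If a relative error $\varepsilon$ is allowed, counting points in boxes gives a radius of order $\{\log n/(n\varepsilon^2)\}^{1/d}$; see Caroccia *et al.* (2020) and Calder and García Trillos (2022).

In this paper we show that, for a positive continuous density on a convex polytope or a $C^1$-domain, equal probabilities typically cost nothing when $d\ge3$. With probability tending to 1, the smallest radius is exactly the radius of the largest hole. Known limit theorems for random coverings (Janson, 1986; Penrose, 2023) thereby become relevant to minimax matching. In the plane the same identity holds for relative errors as small as $\exp\{-c(\log n)^{2/3}\}$, and we find the order of the radius for all smaller errors.

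The identity has precedents in other problems. A random graph acquires a perfect matching when its last isolated vertex disappears (Bollobás and Thomason, 1985), and Penrose (1997) proved the corresponding statement for connectivity of random geometric graphs. The closest result known to us was announced in talks by X. Pérez-Giménez and A. Raz. It concerns perfect matchings between two independent uniform samples in a cube of dimension at least 3. We have not seen its proof and do not use it.

Section 2 gives the model and the two theorems. In Section 3 we derive the exact identities from a proposition on sets of small diameter. Section 4 contains limit laws and examples. The remaining proofs are in the appendices.

## 2. PARTITIONS FOR A RANDOM DESIGN

Let $d\ge2$. Throughout, $A\subset\mathbf R^d$ is either a compact convex polytope with non-empty interior or the closure of a bounded connected open set with $C^1$-boundary. The design points $X_1,\dots,X_n$ are independent with distribution $\mu$. This distribution is concentrated on $A$ and has a positive continuous density $f$ there with respect to Lebesgue measure $\lambda$. We write $B(x,t)$ for the closed Euclidean ball.

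Given responses $Y_i$ at $X_i$ and a Borel partition $A_1,\dots,A_n$ of $A$, the convolution estimator is obtained by convolving the step function $\sum_iY_i1_{A_i}$ with a kernel. For $0\le\varepsilon\le\frac12$, let $R_n(\varepsilon)$ be the infimum of all $R$ for which there is a partition with

$$A_i\subset B(X_i,R),\qquad |n\mu(A_i)-1|\le\varepsilon,\qquad i=1,\dots,n. \tag{2.1}$$

By changing null sets we can always arrange that $X_i\in A_i$. If $R\to0$ and $\varepsilon\to0$, then $nf(X_i)\lambda(A_i)\to1$ uniformly, which is the area condition of Section 1.

The quantity $R_n(0)$ is the $\infty$-Wasserstein distance $W_\infty(\mu_n,\mu)$, where $\mu_n$ is the empirical distribution. This is the least essential supremum of $|X-X'|$ over all couplings of $\mu_n$ and $\mu$. Since every point of $A$ belongs to some $A_i$, we always have

$$R_n(\varepsilon)\ge H_n=\max_{x\in A}\min_i|x-X_i|.$$

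Here $H_n$ is the covering radius. It is the radius of the Voronoi partition, which pays no attention to probabilities.

Constants $c,C,c_0,\dots$ are positive and depend only on $A$ and $f$ unless otherwise indicated.

**Theorem 1.** If $d\ge3$, then for all sufficiently large $n$

$$P\{R_n(0)=H_n\}\ge1-\exp\{-c(\log n)^{1-1/d}\}.$$

**Theorem 2.** Let $d=2$, let $\varepsilon=\varepsilon_n\in[0,\frac12]$ be any sequence, and put $\ell=\log\min(n,1/\varepsilon)$.

(a) If $\ell\le c_0(\log n)^{2/3}$, then for all sufficiently large $n$
$$P\{R_n(\varepsilon)=H_n\}\ge1-\exp\{-c(\log n)^{1/2}\}.$$

(b) With probability tending to 1,
$$c\{(\log n)^{1/2}+\ell^{3/4}\}\le n^{1/2}R_n(\varepsilon)\le C\{(\log n)^{1/2}+\ell^{3/4}\}.$$
In particular, $P\{R_n(\varepsilon)=H_n\}\to0$ if $\ell\ge C_0(\log n)^{2/3}$.

## 3. BALANCE OF SMALL AND LARGE SETS

Put $\Lambda=\log n$. Let $N(S)$ be the number of design points in $S$, let $\nu=N-n\mu$, and let $S^t=A\cap\{S+B(0,t)\}$. An event holds *with high probability* if its probability is at least $1-\exp(-c\Lambda^{1-1/d})$ for large $n$. A *cell* is a closed cube of a deterministic grid. We ignore the null event that design points coincide or fall on cell boundaries.

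We start from a form of Hall's marriage theorem.

**Lemma 1.** Let $R\ge H_n$. If all compact sets $S\subset A$ satisfy

$$n\mu(S)\le(1+\varepsilon)N(S^R),\qquad (1-\varepsilon)N(S)\le n\mu(S^R), \tag{3.1}$$

then a partition with property (2.1) exists. For $\varepsilon=0$ either family of inequalities alone suffices, and the second is needed only for sets of design points.

*Proof.* The balls $B(X_i,R)$ generate a finite algebra of subsets of $A$. Give each atom a supply equal to its $n\mu$-measure, to be sent to the centres of the balls containing it. Each centre must receive between $1-\varepsilon$ and $1+\varepsilon$. By Hoffman's circulation theorem (Schrijver, 2003, chapter 11), this is possible if the first inequality holds for unions of atoms and the second holds for sets of centres. For $\varepsilon=0$ total supply equals total demand, so one family is enough. Unions of atoms can be approximated from inside by compact sets. Since $\mu$ has a density, each atom can be divided according to the flow. Null atoms are given to any ball containing them. ∎

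A coupling with displacement at most $R$ forces $R\ge H_n$ and inequalities (3.1) with $\varepsilon=0$. This justifies the identification $R_n(0)=W_\infty(\mu_n,\mu)$.

We next choose a deterministic radius just below $H_n$. Let $\mathcal X$ be a maximal $\delta$-separated subset of $A$, where $\delta=\Lambda^{-1}(\Lambda/n)^{1/d}$. Define $t=t_n$ by

$$Z(t)=\Lambda^{d+1},\qquad\text{where}\quad Z(s)=\sum_{x\in\mathcal X}\exp[-n\mu\{B(x,s)\}]. \tag{3.2}$$

Appendix A shows that $nt^d\asymp\Lambda$ and that with high probability

$$t<H_n\le Ct. \tag{3.3}$$

The following proposition is proved in Appendix C. Its basis is the Brunn–Minkowski inequality, which makes every other local obstruction less likely than an empty ball.

**Proposition 1.** Let $\rho=Kt$ for any fixed $K\ge1$. If $d=2$, we may instead take $\rho=t\exp(2c_0\Lambda^{2/3})$ with $c_0$ small enough. With high probability, every non-empty compact set $S\subset A$ of diameter at most $\rho$ satisfies

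$$n\mu(S)\le\max\{1,N(S^t)\},\qquad N(S)<n\mu(S^t). \tag{3.4}$$

For $R=H_n$ and non-empty $S$ we have $N(S^R)\ge1$. Hence (3.3) and (3.4) give, for the same sets $S$,

$$n\mu(S)\le N(S^R),\qquad N(S)<n\mu(S^R). \tag{3.5}$$

It remains to pass from small sets to all sets. A tolerance makes this easy.

**Lemma 2.** Let $d=2$, $R\ge H_n$ and $\rho\ge10R/\varepsilon$. If (3.5) holds for all non-empty compact sets of diameter at most $\rho$, then $R_n(\varepsilon)\le R$.

*Proof.* Cut a compact set $S$ by a uniformly shifted grid of squares of side $\rho/\sqrt2$. Apply (3.5) to the pieces and add. The expected number of squares within distance $R$ of a given point is at most $(1+2\sqrt2R/\rho)^2\le1+\varepsilon$. Averaging over the shift therefore gives (3.1). ∎

Theorem 2(a) follows at once from Proposition 1, (3.3) and Lemma 2.

*Proof of Theorem 1.* Let $K$ be a large power of 2, fixed at the end. The constants $c$ and $C$ in the inequalities below do not depend on $K$. We work on the event where (3.3) holds and (3.5) holds with $R=H_n$ and $\rho=Kt$.

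Use cells of side $h=t/(8\sqrt d)$. Group them into nested dyadic *blocks* of side $2^jKh$, $j=0,\dots,j^*$, keeping those which meet $A$. Place the grid so that at level $j^*$ a single block, of side at most $C$, contains $A$ in its interior. Consider all blocks, and all unions of cells within a block of level 0. For large $n$ there are at most $n^2$ such sets $V$. By Bernstein's inequality we may assume that all of them satisfy

$$|\nu(V)|\le C[\{\Lambda\,n\mu(V)\}^{1/2}+\Lambda], \tag{3.6}$$

and that $\nu(V)=0$ whenever $\mu(V)=0$.

*(a) An extremal obstruction.* For a set $T$ of design points let $D(T)=|T|-n\mu(T^R)$. By Lemma 1 we must show that $D\le0$. Suppose not. Among the maximizers of $D$ choose a set $T$ of largest cardinality, and let $S=A\setminus T^R$. Both $S$ and $T$ are non-empty.

Divide each of $S$ and $T$ into clusters. Two points belong to the same cluster if a chain in that set joins them with steps of length at most $2R$. We claim that every cluster has diameter greater than $Kt$.

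If $T_1$ is a cluster of $T$ with diameter at most $Kt$, then $D(T_1)<0$ by (3.5). Thus $D(T\setminus T_1)=D(T)-D(T_1)>D(T)$, which is impossible.

If $S_1$ is such a cluster of $S$, let $T_1$ be the set of design points in $S_1^R$. It is non-empty and disjoint from $T$, and $T_1^R\cap S\subset S_1$. Applying (3.5) to compact subsets of $S_1$ gives

$$D(T\cup T_1)\ge D(T)+|T_1|-n\mu(S_1)\ge D(T).$$

This contradicts the choice of $T$ and proves the claim.

*(b) A set with large discrepancy.* Let $U$ be the union of the cells meeting $S+B(0,t/2)$. It is disjoint from $T+B(0,t/4)$, so

$$-\nu(U)\ge n\mu(U\setminus S)+D(T)>n\mu(U\setminus S).$$

Let $p$ be the number of cell faces in $\partial U$ which meet $A$, and let $p(B)$ count those which meet $A\cap B$.

A point $y\in A\cap\partial U$ has distance between $t/2$ and $5t/8$ from $S$. By Appendix A it is joined to $S$ by a path in $A$ of length at most $Ct$. This path contains a point $y'$ at distance $t/4$ from $S$. The set $A\cap B(y',t/8)$ lies in $U\setminus S$ and has volume at least $ct^d$. Choosing one $y$ on each face gives sets with bounded overlap. Hence

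$$|\nu(U)|>c\Lambda p. \tag{3.7}$$

We now bound $|\nu(U)|$ from above by successive dyadic approximation, in the spirit of Laczkovich (1992). For a ball $B$ centred in $A$, the relative isoperimetric inequality (A.1) gives

$$\min\{\lambda(A\cap B\cap U),\ \lambda(A\cap B\setminus U)\}\le Ch^d\,p(B^*)^{d/(d-1)}, \tag{3.8}$$

where $B^*$ is $B$ enlarged by a constant factor.

*(c) Large scales.* For each block $Q$ take a ball $B_Q$ of radius $2\operatorname{diam}Q$ centred in $A\cap Q$. It contains $Q$ and is contained in the ball of the parent of $Q$. Call $Q$ *full* if $U$ occupies at least half the volume of $A\cap B_Q$. Let $U_j$ be the union of the full blocks of level $j$. Then $\nu(U_{j^*})=0$.

Suppose that exactly one of a level-$j$ block and its parent $Q'$ is full. Then both $U$ and its complement occupy volume at least $c(2^jKh)^d$ in $A\cap B_{Q'}$. By (3.8), $p(B_{Q'}^*)\ge c(2^jK)^{d-1}$. The balls of one level have bounded overlap, so there are at most $Cp(2^jK)^{1-d}$ such blocks. By (3.6) each has discrepancy at most $C\Lambda(2^jK)^{d/2}$. Since $d\ge3$,

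$$|\nu(U_0)|\le C\Lambda p\sum_{j\ge0}(2^jK)^{1-d/2}\le C\Lambda pK^{-1/2}. \tag{3.9}$$

*(d) Small scales.* For a block $Q$ of level 0, let $V_Q=Q\setminus U$ if $Q$ is full and $V_Q=Q\cap U$ otherwise. Then $|\nu(U)-\nu(U_0)|\le\sum_Q|\nu(V_Q)|$. Since $d/(2d-2)\le\frac34$, inequalities (3.6) and (3.8) give

$$|\nu(V_Q)|\le C\Lambda\,p(B_Q^*)^{3/4}.$$

If $p(B_Q^*)>0$, take $y\in A\cap\partial U\cap B_Q^*$. This point is within distance $t$ of $S$. It is not in $S$, so it is also within distance $R$ of $T$. By part (a), each of $S$ and $T$ contains a chain which starts near $y$ and travels a distance $Kt/2$ in steps of at most $Ct$.

It follows that, within $B(y,CKt)$, each of $U$ and its complement contains at least $cK$ disjoint balls of radius $t/4$ centred in $A$. By (3.8), $p(B_Q^{**})\ge cK^{2/3}$ for a further constant enlargement $B_Q^{**}$ of $B_Q^*$. Consequently

$$\sum_Q|\nu(V_Q)|\le C\Lambda K^{-1/6}\sum_Qp(B_Q^{**})\le C\Lambda pK^{-1/6}.$$

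Together with (3.9), this contradicts (3.7) when $K$ is large enough. ∎

## 4. LIMIT LAWS AND EXAMPLES

For a polytope, let $F$ run through all its faces, including $A$ itself. For a $C^1$-domain, let $F$ be $A$ or $\partial A$. Let $\theta_F$ be the volume of the part of the unit ball lying in the tangent cone of $A$ at a relative interior point of $F$. Thus $\theta_A=\omega_d$, the volume of the unit ball, and $\theta_F=\omega_d/2$ for a facet or a smooth boundary. Put

$$\kappa=\max_F\frac{\dim F}{d\,\theta_F\min_Ff}.$$

**Corollary 1.** If $d\ge3$, then $nW_\infty(\mu_n,\mu)^d/\log n\to\kappa$ in probability. If $d=2$ and $\varepsilon$ is as in Theorem 2(a), then $nR_n(\varepsilon)^2/\log n\to\kappa$ in probability.

This follows from the corresponding limit for $H_n$. Limits of that kind are due to Penrose (2023), and Appendix A gives the short derivation under our assumptions.

For uniform points in the unit cube, $\kappa=2^{d-1}/(d\omega_d)$. Let $n$ be a $d$th power and let $x_1,\dots,x_n$ be the regular grid. The uniform distribution on the grid is within $W_\infty$-distance $O(n^{-1/d})$ of $\mu$. By the triangle inequality, for $d\ge3$,

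$$\Big(\frac n{\log n}\Big)^{1/d}\min_\pi\max_i|X_{\pi(i)}-x_i|\ \longrightarrow\ \Big(\frac{2^{d-1}}{d\omega_d}\Big)^{1/d}$$

in probability, where $\pi$ runs through the permutations. This is the constant in the theorem of Shor and Yukich (1991).

Because Theorem 1 is an exact identity, it also transfers limit distributions. For uniform points in a domain with $C^2$-boundary and $d\ge3$, Penrose (2023) proved the next statement with $H_n$ in place of $W_\infty$.

**Corollary 2.** If $d\ge3$, $A$ has $C^2$-boundary and $f$ is constant, then

$$\frac{n\omega_d}{2\lambda(A)}W_\infty(\mu_n,\mu)^d-\Big(1-\frac1d\Big)\log n-\Big(d-2+\frac1d\Big)\log\log n$$

converges in distribution to a Gumbel law.

Finally, consider bivariate regression on the unit square, with $\varepsilon=1/\log n$ for example. The optimal radius is asymptotic to $\{\log n/(\pi n\min f)\}^{1/2}$. For the linear design density $f_3$ of Herrmann *et al.* (1995), $\min f=1/40$.

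The partition given by Theorem 2(a) serves both purposes mentioned in Section 1. For a continuous weight function $\omega$, the quantity $n\sum_i\lambda(A_i)^2\omega(X_i)$, which enters their variance term, tends in probability to its fixed design value $\int_A\omega/f$. Also, if the regression function $r$ has Lipschitz constant 1, the step function $\sum_ir(X_i)1_{A_i}$ is within $H_n$ of $r$. No reconstruction from the values $r(X_i)$ has a smaller worst-case uniform error, as the two functions $\pm\min_i|x-X_i|$ show.

The partition is obtained from the finite flow problem in Lemma 1, which requires knowledge of $\mu$. We make no claim that its sets are connected. We have also not determined the constants in Theorem 2(b), or the best value of $c_0$.

## APPENDIX A

We collect the facts on the geometry of $A$ and on the covering radius.

The set $A$ is the closure of a bounded connected Lipschitz domain, so it has three standard properties. Firstly, $\lambda\{A\cap B(x,s)\}\ge cs^d$ for $x\in A$ and bounded $s$. Secondly, any $x,y\in A$ are joined by a path in $A$ of length at most $C|x-y|$. Thirdly, if $U$ is a finite union of cubes and $B=B(x,s)$ with $x\in A$, then

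$$\min\{\lambda(A\cap B\cap U),\ \lambda(A\cap B\setminus U)\}^{1-1/d}\le C\,\mathcal H^{d-1}\{\partial U\cap A\cap B(x,Cs)\}. \tag{A.1}$$

For small $s$ this is the relative isoperimetric inequality in a cube, transferred by bi-Lipschitz charts. For other $s$ it follows from that inequality in $A$; see Ambrosio *et al.* (2000), chapter 3.

For a cone $\Gamma$ with vertex 0 write $\Gamma_s=\Gamma\cap B(0,s)$.

**Lemma 3.** Let $\eta>0$ and let $\rho$ be sufficiently small, depending on $\eta$. For every $x\in A$ there are a closed convex cone $\Gamma$ and a point $z\in A\cap B(x,C\rho)$ such that $\Gamma_1$ contains a ball of radius $c$,

$$\{A\cap B(x,\rho)\}+\Gamma_\rho\subset A,\qquad\text{and}\qquad\lambda\{A\cap B(z,s)\}\le(1+\eta)\lambda(\Gamma_s)\quad(s\le\rho).$$

The constants $c$ and $C$ do not depend on $\eta$.

*Proof.* Let $A=\bigcap_j\{y:a_j\cdot y\le b_j\}$ with $|a_j|=1$, and let $J=\{j:b_j-a_j\cdot x\le2\rho\}$. For small $\rho$, compactness shows that the face of $A$ on which all constraints in $J$ are equalities is non-empty. The distance from a point to a fixed non-empty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). Hence this face contains a point $z$ within $C\rho$ of $x$. Take $\Gamma=\{v:a_j\cdot v\le0,\ j\in J\}$. The inclusion is immediate, and the other assertions follow from $A-z\subset\Gamma$.

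For a $C^1$-domain take $z=x$ and $\Gamma=\mathbf R^d$ if $x$ is more than $2\rho$ from the boundary. Otherwise let $z$ be a nearest boundary point. Within $B(z,4\rho)$, the set $A$ is the region above a graph over the tangent plane at $z$. The Lipschitz constant $\alpha$ of this graph tends to 0 with $\rho$, uniformly in $z$. In these coordinates take $\Gamma=\{(v',v_d):v_d\ge\alpha|v'|\}$. ∎

We also need the following inequality, valid for small $s$ and all $x,y\in A$:

$$\mu\{B(x,s)\cup B(y,s)\}\ge\min[\mu\{B(x,s)\},\mu\{B(y,s)\}]+cs^{d-1}\min(|x-y|,s). \tag{A.2}$$

It is clear if $|x-y|>2s$. Otherwise use Lemma 3 with $\rho=2s$, and let $e=(y-x)/|y-x|$. After interchanging $x$ and $y$ if necessary, the unit vectors $u\in\Gamma$ with $u\cdot e\le-c'$ have surface measure at least $c$, for some constant $c'\le\frac14$. For these $u$ and $v\ge0$ we have $|x+vu-y|\ge v+c'|x-y|$. Thus $x+vu\in A\cap B(x,s)\setminus B(y,s)$ whenever $s-c'|x-y|<v\le s$. Integration in polar coordinates proves (A.2).

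*Proof of (3.3).* We have $|\mathcal X|\asymp n\Lambda^{d-1}$ and $\mu\{B(x,s)\}\asymp s^d$. Hence (3.2) has a solution, and $nt^d\asymp\Lambda$. Write

$$m(x)=n\mu\{B(x,t)\}\asymp\Lambda.$$

Changing the centre or the radius by $\delta$ changes this quantity by $O(1)$.

Divide $\mathcal X$ into at most $C\Lambda^d$ classes such that the balls $B(x,t)$ within a class are disjoint. In one class $\sum e^{-m(x)}\ge c\Lambda$. The ball about $x$ is empty with probability at least $\frac12e^{-m(x)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all balls of this class are occupied is at most $e^{-c\Lambda}$. This gives $H_n>t$. The upper bound follows from $P(H_n>s+\delta)\le Z(s)$. ∎

*Proof of Corollary 1.* Let $ns^d=y\Lambda$ with $y>0$ fixed. The construction in Lemma 3 shows that each $x\in\mathcal X$ lies within $Cs$ of some $F$ for which $\lambda\{A\cap B(x,s)\}\ge\{1-o(1)\}\theta_Fs^d$. There are $n^{\dim F/d+o(1)}$ net points that close to $F$. For a matching lower bound on $Z(s)$, use the net points within $\delta$ of a small patch in the relative interior of $F$ on which $f$ is close to $\min_Ff$. We obtain

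$$\Lambda^{-1}\log Z(s)\to\max_F\{\dim F/d-y\,\theta_F\min\nolimits_Ff\}.$$

The limit is positive for $y<\kappa$ and negative for $y>\kappa$. Thus $nt^d/\Lambda\to\kappa$. Now (3.3) and $P(H_n>s+\delta)\le Z(s)$ give $nH_n^d/\Lambda\to\kappa$ in probability, and Theorems 1 and 2(a) apply. ∎

## APPENDIX B

The planar case uses two published results.

The first is the theorem of Leighton and Shor (1989). Take $k$ independent uniform points in the unit square, where $k$ is a perfect square. The $W_\infty$-distance between their empirical distribution and the uniform distribution is at most $C(\log k)^{3/4}k^{-1/2}$ with probability at least $1-1/k$ for large $k$. It is at least $c(\log k)^{3/4}k^{-1/2}$ with probability tending to 1. Their statement is for matching to a grid, which changes the distance by $O(k^{-1/2})$.

The second is a concentration inequality (Bousquet, 2002; Boucheron *et al.*, 2013, chapters 11 and 12). Let $Y=\max_\phi|\int\phi\,d\nu|$, the maximum being over finitely many functions with $0\le\phi\le1$ and $n\int\phi^2d\mu\le v$. Then, for $y>0$,

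$$\operatorname{var}(Y)\le v+2EY,\qquad P(Y\ge EY+y)\le\exp\Big(-\frac{y^2}{2v+4EY+2y/3}\Big). \tag{B.1}$$

From now on, for a finite union of cells $U$, let $p(U)$ denote the number of *all* cell faces in $\partial U$. Let $Q$ be a square of $L\times L$ cells of side $h$. For a signed measure $\xi$ put

$$\|\xi\|_Q=\max_U|\xi(U)|/p(U),$$

where $U$ runs through the non-empty unions of cells of $Q$. Such a set has at most $\min\{p(U)^2/16,\ Lp(U)/4\}$ cells.

**Lemma 4.** Let $d=2$, $M=nh^2\to\infty$ and $Lh\to0$. Put $w=\{\log(ML^2)\}^{3/4}$. For large $n$:

(a) $E\|\nu\|_Q\le C(M^{1/2}w+w^2)$;

(b) if $Q\subset A$, $L$ is a power of 2, $w\le L$ and $M^{1/2}\le c_2w$ for a suitable constant $c_2$, then $E\|\nu\|_Q\ge cM^{1/2}w$.

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent with the uniform distribution $\lambda_Q$ on $Q$, and let $\sigma_i$ be independent random signs. Put

$$\nu_k=\sum_{i\le k}(\delta_{\xi_i}-\lambda_Q),\qquad\psi(k)=E\|\nu_k\|_Q,\qquad\varphi(k)=E\Big\|\sum_{i\le k}\sigma_i\delta_{\xi_i}\Big\|_Q.$$

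Both $\psi$ and $\varphi$ are subadditive, and they are non-decreasing by Jensen's inequality.

(a) Take a perfect square $k\asymp ML^2$. Except with probability $1/k$, there is a coupling with displacement at most $\tau=CwhM^{-1/2}$. Only mass within distance $\tau$ of $\partial U$ can cross that boundary, so

$$|\nu_k(U)|\le CMh^{-2}p(U)(h\tau+\tau^2).$$

Since always $\|\nu_k\|_Q\le k$, we obtain $\psi(k)\le C(M^{1/2}w+w^2)$. Symmetrization gives $\varphi(k)\le2\psi(k)+k^{1/2}/(4L)$, which satisfies the same bound.

The design points in $Q$ can be generated by thinning $J$ uniform points, where $J$ is binomial with mean $ML^2\max f$. By symmetrization and Jensen's inequality,

$$E\|\nu\|_Q\le2E\varphi(J)\le2(1+EJ/k)\varphi(k).$$

This proves part (a).

(b) Write $\mu$ as a mixture in which $\lambda_Q$ has weight $\lambda(Q)\min f$. Condition on the mixture labels and on the points from the other component. Then $\nu$ has the form $\nu_J+\zeta$ with $J$ and $\zeta$ fixed. Jensen's inequality gives $\|\zeta\|_Q\le E\|\nu_J+\zeta\|_Q$, and hence $\psi(J)\le2E\|\nu_J+\zeta\|_Q$. Unconditionally $J$ is binomial. For a perfect square $k\in[EJ/4,EJ/2]$ it follows that $E\|\nu\|_Q\ge\psi(k)/4$.

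Let $p^\circ(U)$ count the boundary edges of $U$ which are interior to $Q$. We claim that

$$\min\{p(U),p(Q\setminus U)\}\le5p^\circ(U).$$

This is clear if $p^\circ(U)\ge L$. Otherwise some row and some column lie entirely in one of the two sets, say in $Q\setminus U$. Each row or column meeting $U$ then contributes at least one interior edge and at most two outer edges, which proves the claim. Since $\nu_k(Q)=0$, it follows that $|\nu_k(U)|\le5\|\nu_k\|_Q\,p^\circ(U)$.

Group the cells into squares of $q\times q$ cells, where $q$ divides $L$. Given a compact set $S\subset Q$, let $U'$ be the union of the squares meeting $S$. Obtain $U$ by adding all neighbouring squares in $Q$, and let $j$ be the number added. Then $p^\circ(U)\le4qj$, so $U$ contains at least

$$k\lambda_Q(S)+j\,(kq^2/L^2-20q\|\nu_k\|_Q)$$

of the points $\xi_1,\dots,\xi_k$. If $\|\nu_k\|_Q\le qk/(20L^2)$, Hall's condition holds and the $W_\infty$-distance is at most $3qh$.

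With probability tending to 1 that distance is at least $c_3whM^{-1/2}$. Let $q$ be the largest power of 2 with $3q<c_3wM^{-1/2}$. For $c_2<c_3/3$ and large $n$ we have $1\le q\le L$. Hence $\psi(k)\ge cqM\ge cM^{1/2}w$. ∎

## APPENDIX C

We prove Proposition 1. In both cases $\rho/t=n^{o(1)}$.

*Step 1: sets of small measure.* We first prove the left inequality in (3.4) for sets with $n\mu(S)\le\beta\Lambda$, where $\beta$ is a small constant.

Suppose that it fails, and put $k=\lceil n\mu(S)\rceil-1$. Then $1\le k\le\beta\Lambda$ and $N(S^t)\le k$. Moreover $S$ contains two points at distance at least $c(k/n)^{1/d}$. Replace them by net points $x,y\in\mathcal X$ within distance $\delta=o(n^{-1/d})$. The set $V=B(x,t-\delta)\cup B(y,t-\delta)$ contains at most $k$ design points.

Put $u=(k/\Lambda)^{1/d}$ and $v=\min(|x-y|/t,1)$, so that $v\ge cu$. By (A.2), the mean $b=n\mu(V)$ satisfies

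$$\min\{m(x),m(y)\}+c\Lambda v-C\le b\le C\Lambda.$$

Chernoff's bound gives $P\{N(V)\le k\}\le e^{-b}(eb/k)^k$, and $k\log(eb/k)\le\Lambda u^d\log(C/u^d)$. Since $d\ge2$, the last quantity is an arbitrarily small multiple of $\Lambda v$ when $\beta$ is small. Hence

$$P\{N(V)\le k\}\le C\{e^{-m(x)}+e^{-m(y)}\}e^{-c\Lambda v}.$$

For each $x$ there are at most $C\Lambda^d$ choices of $y$ within distance $t$, and for these $v\ge c\Lambda^{-1/d}$. There are $n^{o(1)}$ other choices, and for these $v=1$. The sum over $k$, $x$ and $y$ is at most

$$C\Lambda\,Z(t)\{\Lambda^d\exp(-c\Lambda^{1-1/d})+n^{o(1)}e^{-c\Lambda}\},$$

which is small enough by (3.2).

*Step 2: reduction to unions of cells.* This step is deterministic and uses only $\delta\le t\le\rho\to0$. Fix a small $\eta>0$. Use cells of side $h=\eta t/\sqrt d$, and put $t'=(1-\eta)t$.

Every set $S$ under consideration lies in $B(x,2\rho)$ for some $x\in\mathcal X$. Take $\Gamma$ and $z=z_x$ from Lemma 3 with radius $3\rho$, and write $m=m(z)$. The function

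$$G(a,m)=(a^{1/d}+m^{1/d})^d-a$$

is increasing in both arguments and homogeneous of degree 1.

Let $S_0\subset A\cap B(x,3\rho)$ be non-empty and compact. Then $S_0+\Gamma_{t'}\subset S_0^{t'}$. The Brunn–Minkowski inequality therefore gives $\lambda(S_0^{t'}\setminus S_0)\ge G\{\lambda(S_0),\lambda(\Gamma_{t'})\}$. By Lemma 3 and the uniform continuity of $f$, for large $n$,

$$n\mu(S_0^{t'}\setminus S_0)\ge(1-C\eta)\,G\{n\mu(S_0),m\}.$$

Also $\Gamma_{t'}$ contains a ball of radius $c_1t$. By translation invariance, the set $\Omega=\{S_0+B(0,c_1t)\}\setminus S_0$ satisfies $\lambda(\Omega)\le\lambda(S_0^{t'}\setminus S_0)$. We take $\eta\le c_1/2$.

There are two kinds of failure.

(i) Suppose that $N(S^t)<n\mu(S)$. Take $S_0=S$, and let $U$ be the union of the cells meeting $S+B(0,t')$. Put $a=n\mu(S)$ and $b=n\mu(U)$. Since $A\cap U\subset S^t$, the count $N(U)$ has mean $b$ but is at most $a$.

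(ii) Suppose that $N(S)\ge n\mu(S^t)$. Let $U$ be the union of the cells meeting $S$, and take $S_0=A\cap U$. Put $a=n\mu(U)$ and $b=n\mu(S_0^{t'})$. Since $S_0^{t'}\subset S^t$, the count $N(U)$ has mean $a$ but is at least $b$.

In both cases each boundary face of $U$ lies within distance $t$ of a ball of radius $h/4$ contained in $\Omega$. In case (i), join a point of the face to its nearest point of $S$, and centre the ball on this segment at distance $c_1t/2$ from $S$. In case (ii), use the adjacent cell outside $U$.

Thus $U\subset B(x,4\rho)$ and

$$b-a\ge(1-C\eta)\,G(a,m),\qquad p(U)\le C_\eta\frac{b-a}{nt^d}, \tag{C.1}$$

where $C_\eta$ depends on $\eta$. By Step 1 we may assume that $a\ge\beta\Lambda$ in case (i).

*Step 3: short boundaries.* Suppose that $b-a\le K'\Lambda$, for any fixed $K'$. Then $p(U)$ is bounded. A bounded union of cells is determined by its boundary faces, so there are $n^{o(1)}$ possible sets $U$ for each $x$.

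By Chernoff's bounds, the events in (i) and (ii) have probabilities at most $\exp(-I_-)$ and $\exp(-I_+)$ respectively, where

$$I_-=\int_0^{b-a}\frac{s}{a+s}\,ds,\qquad I_+=\int_0^{b-a}\log\Big(1+\frac sa\Big)\,ds\ge I_-.$$

Write $a=mu^d$, and suppose first that $b-a=G(a,m)$. Then

$$\frac{I_-}m=(1+u)^d-u^d-du^d\log\Big(1+\frac1u\Big)\ge1+du^{d-1}\int_0^1\frac{s\,ds}{u+s}\ge1+\frac{u^{d-1}}{1+u}.$$

In case (i) we have $u^d\ge c\beta$. In case (ii), either $u^d\ge e^{-3}$ or $I_+/m\ge\log(u^{-d})-1\ge2$. So the relevant exponent is at least $(1+2\gamma)m$, for a constant $\gamma\in(0,\frac12]$ which does not depend on $\eta$ or $K'$.

Both integrands are concave and non-negative. Hence the factor $1-C\eta$ in (C.1) multiplies the exponents by at least $(1-C\eta)^2$. For small $\eta$ they remain at least $(1+\gamma)m$. For a given $U$, the events of one kind are nested as the threshold varies. The failure probability in this step, for a given $x$, is therefore at most

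$$n^{o(1)}\exp\{-(1+\gamma)m(z_x)\}. \tag{C.2}$$

If $\rho=Kt$, then $b=O(\Lambda)$, and this step covers all sets.

*Step 4: long boundaries in the plane.* Let $d=2$, $\rho=t\exp(2c_0\Lambda^{2/3})$ and $b-a>K'\Lambda$. Choose powers $g$ and $v$ of $1+\eta$ with

$$g\le b-a<(1+\eta)g,\qquad v/(1+\eta)<b\le v.$$

There are $O(\Lambda^2)$ such pairs. Let $Q\supset B(x,4\rho)$ be a square of cells with side of order $\rho$. Let $Y$ be the maximum of $|\nu(U)|$ over the unions of cells in $Q$ with $n\mu(U)\le v$ and $p(U)\le2C_\eta g/(nt^2)$. A failure with these values of $g$ and $v$ implies that $Y\ge g$.

In Lemma 4(a) we have $w\le Cc_0^{3/4}\Lambda^{1/2}$ for large $n$, and so $E\|\nu\|_Q\le Cc_0^{3/4}\Lambda$. Once $\eta$ is fixed we can choose $c_0$ so small that $EY\le\eta g$. Then (B.1) gives

$$P(Y\ge g)\le\exp\Big\{-\frac{(1-\eta)^2g^2}{2v+5g}\Big\}. \tag{C.3}$$

If $g\le\eta v$, then $a\ge(1-3\eta)v$. Since $G(a,m)\ge2(am)^{1/2}$, inequality (C.1) gives $g^2\ge4(1-C\eta)vm$. The exponent in (C.3) is then at least $(2-C\eta)m$, which exceeds $\frac32m$ for small $\eta$.

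If $g>\eta v$, the exponent is at least $\eta g/4\ge\eta K'\Lambda/8$, which exceeds $\frac32m$ for large $K'$. Thus the bound (C.2) holds here also. The constants are chosen in the order $\beta,\gamma,\eta,K',c_0$.

*Step 5: summation.* Moving $z_x$ to a nearest net point changes $m$ by $O(1)$. Each net point arises in this way from $n^{o(1)}$ values of $x$. Since $m\ge c\Lambda$, the sum of (C.2) over $x\in\mathcal X$ is at most $n^{o(1)}e^{-c\gamma\Lambda}Z(t)$. By (3.2) this is at most a negative power of $n$. ∎

## APPENDIX D

We prove Theorem 2(b).

*Upper bound.* For a bounded connected planar Lipschitz domain and a density bounded above and below, García Trillos and Slepčev (2015) proved that $W_\infty(\mu_n,\mu)\le C\Lambda^{3/4}n^{-1/2}$ with probability tending to 1. This settles the case $\varepsilon\le n^{-1/4}$.

Otherwise put

$$\bar t=C_1n^{-1/2}(\Lambda^{1/2}+\ell^{3/4}),\qquad\rho=10\bar t/\varepsilon.$$

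Then $\rho\to0$. Apply Step 2 of Appendix C with $\bar t$ in place of $t$, a fixed small $\eta$ and no restriction on $a$. Now $m\ge cC_1^2\Lambda$. Inequality (C.1) implies that $(b-a)^2\ge cbm$, as one sees by treating $a\ge b/2$ and $a<b/2$ separately.

Group all failures by $g$ and $v$ as in Step 4. In Lemma 4(a) we have $M\asymp n\bar t^2$ and $L\le C/\varepsilon$, so $w\le CM^{1/2}/C_1$ for large $n$. Thus $EY\le\eta g$ if $C_1$ is large, and (C.3) applies. Its exponent is at least $cg^2/v\ge cC_1^2\Lambda$.

There are at most $n^2$ choices of $x$, $g$ and $v$. For large $C_1$, with probability tending to 1 no failure occurs and $\bar t\ge H_n$. Lemma 2 then gives $R_n(\varepsilon)\le\bar t$.

*Lower bound.* By (3.3), $R_n(\varepsilon)\ge c(\Lambda/n)^{1/2}$ with high probability. We may therefore assume that $\ell\ge\Lambda^{2/3}$. Let $h=c_4\ell^{3/4}n^{-1/2}$ and $M=nh^2$, and let $L$ be the largest power of 2 not exceeding $e^{\ell/4}$. Then $Lh\to0$ and $\varepsilon L\le1$. Take a square $Q\subset A$ of $L\times L$ cells of side $h$.

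Suppose that a partition satisfies (2.1) with $R\le h$. For a union $U$ of cells of $Q$, let $V$ be the union of those $A_i$ for which $X_i\in U$. The sets $U$ and $V$ differ only within distance $h$ of $\partial U$. Hence

$$|n\mu(V)-n\mu(U)|\le CMp(U),\qquad|N(U)-n\mu(V)|\le2\varepsilon\,n\mu(V)\le C\varepsilon LM\,p(U).$$

It follows that $\|\nu\|_Q\le C_2M$, where $C_2$ does not depend on $c_4$.

On the other hand $w\asymp\ell^{3/4}$. For small $c_4$, Lemma 4(b) gives

$$E\|\nu\|_Q\ge cM/c_4\ge2C_2M.$$

The functions $1_U/p(U)$ satisfy the conditions of (B.1) with $v=CM$. By Chebyshev's inequality, $P(\|\nu\|_Q\le C_2M)=O(1/M)\to0$. Thus $R_n(\varepsilon)\ge h$ with probability tending to 1.

The last assertion of the theorem follows by comparing this bound with $H_n\le C(\Lambda/n)^{1/2}$. ∎
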